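# Global Rates for Graph Total Variation via Residual-Based Combinatorial Reconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forest-structured metrics are used to precondition proximal algorithms for graph total variation. Ye, Möllenhoff, Wu and Cremers proved a local linear rate for such metrics, assuming convergence and strict complementarity. We show that choosing a single forest from the residual graph, in near-linear time, gives a global linear rate without either assumption. For a graph with $n$ vertices, $m$ edges and maximum degree $D$, and a data term of condition number $\kappa$, the dual gap halves every $O((\kappa+(\kappa nmD)^{1/3})\log n)$ iterations, whatever the edge weights. On graphs of bounded degree this is optimal, up to the logarithm, for forest metrics with standard step sizes. The same algorithm attains a local rate that does not depend on the graph, after a delay bounded in terms of $n$, $m$ and $\kappa$ alone.

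## 1 Introduction

A good metric for a proximal algorithm must reduce the number of iterations and keep each of them cheap. For total variation on graphs, metrics built from forests meet the second requirement through message passing [1, 2]. Ye, Möllenhoff, Wu and Cremers [3] addressed the first by rebuilding the forests from the current active set. Their analysis has two limitations:

**(i)** The rate is local. It starts after an unspecified number of iterations, and it presupposes convergence to a strictly complementary solution.

**(ii)** The rate deteriorates with the number of forests.

In this paper we remove both. Let $\mathcal G=(\mathcal V,\mathcal E,\omega)$ be a simple graph with positive weights, $n$ vertices, $m\ge1$ edges and maximum degree $D$. Fix an orientation, let $(Bu)_e=u_i-u_j$ for $e=(i,j)$, and put $K=\operatorname{diag}(\omega)B$. We consider
$$\min_{u\in\mathbb R^{\mathcal V}}\ G(u)+\|Ku\|_1,$$
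where $G$ is closed and convex, and $G^*$ is $\mu$-strongly convex with $L$-Lipschitz gradient. Write $\kappa=L/\mu$. The dual problem minimizes $G^*(-K^\top p)$ over $\|p\|_\infty\le1$. The proximal gradient (PG) step in the metric $T_k$ is
$$p^{k+1}=\arg\min_{\|p\|_\infty\le1}\ -\langle K\nabla G^*(-K^\top p^k),p\rangle+\tfrac t2\|p-p^k\|_{T_k}^2. \tag{1}$$

The main result of [3, Theorems 2 and 5] assumes that (1) converges to a minimizer $p^*$ with
$$(K\nabla G^*(-K^\top p^*))_e=0\ \Longrightarrow\ |p_e^*|<1. \tag{SC}$$
It uses $r$ forests whose inactive parts have nested spans, the first $\hat r$ of them equal. It concludes that the distance to $p^*$ eventually contracts by $(\varphi_{\rm loc}-1)/(\varphi_{\rm loc}+1)$, where $\varphi_{\rm loc}=(r/\hat r)\kappa$.

Set
$$\ell=\lceil2\log_2n\rceil,\qquad Q=(\kappa nmD)^{1/3},\qquad \varphi=700\,\ell\,(\kappa+Q).$$
We give a reconditioning strategy with the following guarantees, which need neither (SC) nor a convergence hypothesis.

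- Every iteration contracts the dual gap by $1-1/\varphi$ (Theorem 3(i)).
- The factor $r/\hat r$ in the local rate can be replaced by any constant larger than $1$, and by $1$ in a limiting metric. This rate holds from any starting point with a delay of $O(m\varphi\log(n\kappa))$ iterations (Theorem 3(ii), (iii)).
- For bounded degree, $\varphi$ is optimal up to $O(\log n)$ among all adaptive choices of forest metrics with standard step sizes (Theorem 8).

Between steps we cancel cycles in the dual variable, which leaves $K^\top p$ unchanged. The global rate does not depend on this operation (Corollary 4).

### 1.1 Related work on preconditioning

Forest preconditioners for (1) were introduced in [2] and made adaptive in [3]. The latter paper leaves open both the global complexity and the choice of metrics that reach the local regime quickly. Greedy forest-structured blocks for coordinate descent appear in [4]. Local rates for general proximal methods are studied in [5], and degenerate problems in [6].

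For a *fixed* decomposition into $r$ pieces and $\kappa=1$, global rates are known from decomposable submodular minimization [7, 8, 9]. Per constant factor of accuracy, alternating projections need $O(rn^2)$ iterations, coordinate descent needs $O(n^2)$ passes, and accelerated coordinate descent needs $O(n)$ passes. Our bound is at most $O(r^{1/3}n\log n)$ on any union of $r$ forests. For bounded degree it is $O(n^{2/3}\log n)$, which is below even the accelerated bound.

Solvers based on maximum flow [10, 11] have better total running times. As in [3], our subject is the proximal iteration and its metric.

We borrow several tools. Matchings of violated pairs come from monotonicity testing [12], and are used scale by scale in [13]. Our path search and cycle cancelling follow Sleator and Tarjan [14]. Separating large from small capacities, and charging iterations to finitely many scales, are ideas from scaling algorithms for flows [15, 16].

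## 2 Global convergence analysis

We work with the flow $x=\operatorname{diag}(\omega)p$, which ranges over $X=\{x:|x_e|\le\omega_e\}$. Put
$$J(x)=G^*(-B^\top x),\qquad \delta(x)=J(x)-\min_XJ,\qquad u=\nabla G^*(-B^\top x).$$
For $d\in\mathbb R^{\mathcal E}$, the vector $y=B^\top d$ is the net outflow of $d$, and
$$\tfrac\mu2\|y\|^2\le J(x+d)-J(x)+\langle u,y\rangle\le\tfrac L2\|y\|^2. \tag{2}$$
We always have $\|y\|^2\le2D\|d\|^2$. If $d$ is supported on a forest, then $d_e$ is the sum of $y$ over one side of $e$. Since $y$ sums to zero, in that case
$$\|d\|_\infty\le\tfrac12\sqrt n\,\|y\|,\qquad\|d\|_1\le\tfrac12n^{3/2}\|y\|. \tag{3}$$

Fix $\eta\in(0,\frac12]$ and let $\tau=1+\kappa/\eta$. For a forest $F\subseteq\mathcal E$ define the positive definite metric
$$\|p\|_{T_F}^2=\|K^\top p_F\|^2+2D\tau\sum_{e\notin F}\omega_e^2p_e^2,$$
where $p_F$ is $p$ with the entries outside $F$ set to zero. Step (1) then maps $x$ to $x^+=x+d'+d''$. Subject to the box constraints,

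- $d'$ is supported on $F$ and maximizes $\langle u,B^\top d\rangle-\frac t2\|B^\top d\|^2$;
- $d''$ is supported off $F$ and maximizes $\langle u,B^\top d\rangle-tD\tau\|d\|^2$.

We also allow the limiting case $\eta=0$, which means $d''=0$.

**Lemma 1.** *If $t\ge(L+\mu)/2$ and $x'=x+d'$, then*
$$J(x)-J(x^+)\ge(1-\eta)\big(J(x)-J(x')\big),\qquad\|x^+-x\|_1\le2n^{3/2}\sqrt{\delta(x)/\mu}.$$

*Proof.* Let $y'=B^\top d'$, $y''=B^\top d''$ and $s=\sqrt{2D}\|d''\|\ge\|y''\|$. Testing the optimality conditions against $d=0$ gives $\langle u,y'\rangle\ge t\|y'\|^2$ and, for $\eta>0$, $\langle u,y''\rangle\ge t\tau s^2$. By (2), $J(x)-J(x')\ge\frac\mu2\|y'\|^2$.

Passing from $x$ to $x'$ changes $u$ by at most $L\|y'\|$. Hence, for $\eta>0$,
$$J(x^+)-J(x')\le L\|y'\|s-\big(t\tau-\tfrac L2\big)s^2\le L\|y'\|s-\tfrac L2(\tau-1)s^2-\tfrac\mu2s^2\le\tfrac{\eta\mu}2\|y'\|^2-\tfrac\mu2s^2.$$
The resulting bound is trivial for $\eta=0$. The first claim follows, together with $\delta(x)\ge\frac\mu4(\|y'\|^2+s^2)$. For the second claim, use (3) for $d'$ and $\|d''\|_1\le\sqrt{m/(2D)}\,s\le\frac12\sqrt n\,s$. ∎

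The *inactive set* is $\mathcal I(x)=\{e:|x_e|<\omega_e\}$. We call $x$ *basic* if $\mathcal I(x)$ is a forest. The next lemma is the usual cycle cancelling, with a bound on the displacement.

**Lemma 2.** *Let $z$ be a flow on an oriented multigraph, with each $z_e$ confined to a closed interval other than $\mathbb R$. Let $s_e$ be the distance from $z_e$ to the nearest endpoint, and call $e$ free if $s_e>0$. For any forest $F_0$ there is a feasible flow $z'$ with the same net outflow whose free edges form a forest, and*
$$\|z'-z\|_\infty\le\sum_{e\notin F_0}s_e.$$

*Proof.* Maintain a forest, initially the free edges of $F_0$, and insert the other free edges one at a time. If $e$ closes a cycle, push flow around it so that $z_e$ moves towards its nearest endpoint. Stop when some edge of the cycle is no longer free, and delete all such edges from the forest. The edge $e$ was untouched before its insertion, so at most $s_e$ is pushed. ∎

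We measure a forest by its *gain* at $x$,
$$\Phi(F)=\max\big\{\langle u,B^\top d\rangle-\tfrac L2\|B^\top d\|^2:\ \operatorname{supp}d\subseteq F,\ x+d\in X\big\}.$$
Section 3 constructs, for every $x\in X$, a forest $F(x)$ with
$$\Phi(F(x))\ge2\delta(x)/\varphi. \tag{4}$$

**Algorithm.** Make the starting point basic by Lemma 2 and call it $x^0$. For $k=0,1,\dots$:

1. From $x^k$, compute the *residual step*, which is (1) with $T_{F(x^k)}$ and $t=L$.
2. From $x^k$, compute the *inactive step*, which is (1) with $T_{\mathcal I(x^k)}$ and $t=(L+\mu)/2$.
3. Keep the result with the smaller value of $J$. Apply Lemma 2 with $F_0=\mathcal I(x^k)$ to obtain $x^{k+1}$.

Write
$$\delta_k=\delta(x^k),\qquad\rho=\frac{\kappa-1}{\kappa+1},\qquad q=\rho^2+\eta(1-\rho^2).$$

**Theorem 3.** *For every $\eta\in[0,\frac12]$ and every starting point in $X$, the following hold.*

*(i) Global linear convergence. We have $\delta_{k+1}\le(1-1/\varphi)\delta_k$ for all $k\ge0$. The iterates converge to a minimizer $x^*$, and*
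$$\|x^k-x^*\|_\infty\le8\varphi n^{3/2}\sqrt{\delta_k/\mu}. \tag{5}$$

*(ii) Local rate. We have $\delta_{k+1}\le q\,\delta_k$ for all sufficiently large $k$.*

*(iii) Bounded delay. There is $N=O(m\varphi\log(n\kappa))$, depending only on $n,m,D,\kappa$, such that $\delta_k\le q^{k-N}\delta_0$ for all $k>N$.*

By (5), the iterates converge R-linearly with factor $\sqrt q$. For $\eta=0$ this is the factor of [3] with $\varphi_{\rm loc}$ replaced by $\kappa$.

*Proof.* (i) In the residual step, (2) gives $J(x)-J(x')\ge\Phi(F(x))$. Lemma 1 and (4) then yield the contraction.

After either step, an edge outside $\mathcal I(x^k)$ is no farther from a bound than the amount by which it moved. Lemmas 1 and 2 therefore give $\|x^{k+1}-x^k\|_\infty\le4n^{3/2}\sqrt{\delta_k/\mu}$. Convergence and (5) follow from $\sum_{j\ge0}(1-1/\varphi)^{j/2}\le2\varphi$.

(ii) We use the following result of Taylor, Hendrickx and Glineur [17, Theorem 3.3]. For an $L$-smooth, $\mu$-strongly convex function minimized over a closed convex set, a projected gradient step of length $2/(L+\mu)$ multiplies the optimality gap by at most $\rho^2$.

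Apply this to $y\mapsto G^*(-B^\top x-y)$ on the set $\{B^\top d:\operatorname{supp}d\subseteq F,\ x+d\in X\}$, and let $J_F$ be the minimum value. With Lemma 1, a step with $t=(L+\mu)/2$ satisfies
$$J(x)-J(x^+)\ge(1-q)\big(J(x)-J_F\big). \tag{6}$$

It remains to bound $J_F$ for $F=\mathcal I(x^k)$. Let $g=B\nabla G^*(-B^\top x^*)$. For each edge $e$ and sign $\sigma=\pm1$, put
$$z_{e\sigma}=|\sigma\omega_e-x_e^*|,\qquad\gamma_{e\sigma}=|g_e|z_{e\sigma}+DLz_{e\sigma}^2.$$
By optimality of $x^*$, each term $g_e(x_e^*-x_e^k)$ is nonnegative. By convexity, these terms sum to at most $\delta_k$. Together with (5), this shows that
$$x_e^k=\sigma\omega_e\quad\Longrightarrow\quad\gamma_{e\sigma}\le\Theta\delta_k,\qquad\text{where }\Theta=65\kappa n^4\varphi^2.$$

Let $\bar\gamma_k$ be the largest of the numbers $0$ and $\gamma_{e\sigma}$ that does not exceed $\Theta\delta_k$. Let $\tilde x$ agree with $x^*$ on $\mathcal I(x^k)$ and with $x^k$ elsewhere. By (2) at $x^*$, the gap $\delta(\tilde x)$ is at most the sum of $\gamma_{e\sigma}$ over the bounds attained by $x^k$. Hence $\delta(\tilde x)\le m\bar\gamma_k$. Since $J_F\le J(\tilde x)$, inequality (6) gives
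$$\delta_{k+1}-m\bar\gamma_k\le q\,(\delta_k-m\bar\gamma_k). \tag{7}$$
As $\delta_k\to0$, eventually $\bar\gamma_k=0$. This proves (ii).

(iii) The sequence $\bar\gamma_k$ is nonincreasing and takes at most $2m+1$ values. Consider an interval $\{a,\dots,b-1\}$ on which it equals $\bar\gamma$. Let $c$ be the first index in this interval with $\delta_c<2m\bar\gamma$, or $c=b$ if there is none.

If $c<b$, then $\bar\gamma>0$, and (i) gives
$$\bar\gamma/\Theta\le\delta_{b-1}\le2m\bar\gamma\,e^{-(b-1-c)/\varphi}.$$
So in all cases $b-c\le W-1$, where $W=2+\varphi\ln(2m\Theta)$. If $c>a$, then (7) gives
$$\delta_b\le\delta_{c-1}\le2(\delta_{c-1}-m\bar\gamma)\le2q^{c-1-a}\delta_a.$$
If $c=a$, then $b-a<W$ and $\delta_b\le\delta_a$. Thus $\delta_b\le2q^{(b-a-W)_+}\delta_a$ in both cases, with $0^0=1$.

Split $\{0,\dots,k-1\}$ into at most $2m+1$ such intervals. For $k>(2m+1)W$ we obtain
$$\delta_k\le2^{2m+1}q^{k-(2m+1)W}\delta_0.$$
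Finally, $1-q\ge1/(2\kappa)$ implies $q^\varphi\le\frac12$. Hence $N=(2m+1)(W+\varphi)$ suffices. ∎

**Corollary 4.** *Let $\eta>0$. Omit all cycle cancelling, and use any spanning forest of $\mathcal I(x^k)$ in the inactive step, so that the iterates follow (1) exactly. Then Theorem 3(i) still holds. Theorem 3(ii) holds if the limit satisfies (SC).*

*Proof.* The proof of (i) is unchanged. Only finitely many metrics occur and $x^{k+1}-x^k\to0$. The optimality condition of (1) therefore provides normal vectors to $X$ at $x^{k+1}$ that converge to $g$. Consequently, $x_e^k=x_e^*$ for large $k$ whenever $g_e\ne0$. By (SC), all other edges are eventually inactive.

Reroute $x^*-x^k$ along the spanning forest, keeping its net outflow. By (3) the rerouted flow tends to zero, so it is a feasible increment for large $k$. Thus $J_F=\min_XJ$ in (6). ∎

## 3 Combinatorial preconditioner

We now establish (4). The plan is to build a few candidate forests and to show that, if all of them have small gain, then $x$ is nearly optimal.

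Fix $x\in X$. An edge $e=(i,j)$ gives two *arcs*, with residual capacities $c_{ij}=\omega_e-x_e$ and $c_{ji}=\omega_e+x_e$. Let $\phi_e=\Phi(\{e\})$. Let $F_{\rm gr}$ be the matching obtained greedily by scanning the edges in order of decreasing $\phi_e$.

**Lemma 5.** *If $x+d\in X$, then for every edge $e$,*
$$d_e(Bu)_e\le\phi_e+2|d_e|\sqrt{L\phi_e}. \tag{8}$$
*Moreover, $\max_e\phi_e\le\Phi(F_{\rm gr})$ and $\sum_e\phi_e\le2D\,\Phi(F_{\rm gr})$. Every forest $F$ satisfies $\Phi(F)\le n^3\Phi(F_{\rm gr})$.*

*Proof.* For $0<\theta\le1$ the increment $\theta d_e$ is feasible, so $d_e(Bu)_e\le\phi_e/\theta+L\theta d_e^2$. If $Ld_e^2\le\phi_e$, take $\theta=1$. Otherwise take $\theta=\sqrt{\phi_e/L}/|d_e|$, or let $\theta\to0$ if $\phi_e=0$. This proves (8).

Gains add over a matching, and $F_{\rm gr}$ contains an edge of largest gain $\phi$. Every edge meets a chosen edge of no smaller gain, and each chosen edge meets fewer than $2D$ edges. This gives the next two claims.

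For $d$ supported on a forest, (3) and (8) give $\langle u,y\rangle\le n\phi+n^{3/2}\sqrt{L\phi}\,\|y\|$. Hence $\Phi(F)\le(n+n^3/2)\phi\le n^3\phi$. ∎

The other candidates depend on parameters $R,\Delta>0$. Call an arc *wide* if its residual capacity is at least $R$. Write $i\leadsto j$ if a directed path of wide arcs leads from $i$ to $j$. A *violation* is a pair $(i,j)$ with $i\leadsto j$ and $u_i-u_j\ge3\Delta$.

Take an inclusion-maximal family $M$ of violations in which no vertex occurs twice. Take a nonnegative flow $z$ on the wide arcs with net outflow $\sum_{(i,j)\in M}(\mathbf 1_i-\mathbf 1_j)$, ignoring capacities. By Lemma 2 with the intervals $[0,\infty)$, we may assume that its support is a forest. We denote this forest by $F_{R,\Delta}$.

Below, $|H|$ denotes the length of a set $H\subseteq\mathbb R$, and $[\,\cdot\,]$ the indicator of a statement.

**Lemma 6.** *Suppose $\Phi(F_{R,\Delta})\le\Gamma$. Then there are a set $S$ of at most $4L\Gamma/\Delta^2$ vertices and a finite union of intervals $H$ with $|H|\le48\Gamma/R$, with the following property. If $i\leadsto j$ and $3\Delta\le u_i-u_j\le6\Delta$, then $\{i,j\}$ meets $S$ or $[u_j,u_i]\subseteq H$.*

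*Proof.* (i) We bound the gain level by level. Let $d$ attain $\Phi(F_{R,\Delta})$ and put $v=u-LB^\top d$. By optimality, $d$ maximizes $\langle Bv,\cdot\rangle$ over its box. Hence
$$\Phi(F_{R,\Delta})=\sum_{i\to j}c_{ij}(v_i-v_j)_++\frac1{2L}\|u-v\|^2,$$
where the sum runs over both arcs of each forest edge.

Say that a vertex $w$ *crosses* $\lambda$ if exactly one of $u_w,v_w$ exceeds $\lambda$. The gain is then the integral over $\lambda\in\mathbb R$ of
$$I(\lambda)=\sum_{i\to j}c_{ij}[v_i>\lambda\ge v_j]+\frac1L\sum_{w\text{ crosses }\lambda}|u_w-\lambda|.$$

Fix $\lambda$. Let $U=\{w:v_w>\lambda\}$, and let $Z$ be the set of vertices $w$ that cross $\lambda$ and satisfy $|u_w-\lambda|\ge\Delta$. For $(i,j)\in M$,
$$[i\in U]+[i\in Z]\ge[u_i\ge\lambda+\Delta],\qquad1-[j\in U]+[j\in Z]\ge[u_j\le\lambda-\Delta].$$
At least one right-hand side equals $1$, since $u_i-u_j\ge3\Delta$. Let $\nu(\lambda)$ count the pairs for which both equal $1$. Adding the two inequalities and summing over $M$ gives
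$$(\text{net outflow of }z\text{ from }U)+\#Z\ge\nu(\lambda).$$
If this outflow is positive, a wide arc of the forest leaves $U$, so $I(\lambda)\ge R$. Otherwise $I(\lambda)\ge\Delta\nu(\lambda)/L$. Therefore
$$\int\min\{R,\ \Delta\nu(\lambda)/L\}\,d\lambda\le\Gamma. \tag{9}$$

(ii) We construct $S$ and $H$. Let $H_0=\{\lambda:\Delta\nu(\lambda)\ge LR\}$. By (9),
$$|H_0|\le\Gamma/R,\qquad\int_{\mathbb R\setminus H_0}\nu\le L\Gamma/\Delta.$$
For $(i,j)\in M$ put $W_i=[u_i-2\Delta,u_i-\Delta]$ and $W_j=[u_j+\Delta,u_j+2\Delta]$. The pair is counted by $\nu$ throughout both intervals. Hence $\sum_w|W_w\setminus H_0|\le2L\Gamma/\Delta$, where $w$ runs over the matched vertices.

Let $S$ consist of the matched vertices with $|W_w\setminus H_0|\ge\Delta/2$. There are at most $4L\Gamma/\Delta^2$ of them.

Let $H$ be the union of the intervals $[u_w-6\Delta,u_w+6\Delta]$ over the other matched vertices. The set $H_0$ fills at least $1/24$ of each of these intervals. A minimal subfamily with the same union covers no point more than twice, so $|H|\le48|H_0|$.

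By maximality of $M$, every violation has a matched endpoint. This gives the stated property. ∎

**The forest $F(x)$.** Put $\beta=4Q/\sqrt{mD}$ and start with $F=F_{\rm gr}$. If $\Phi(F)=0$, return $F$. Otherwise repeat the following round.

1. Set $\Gamma=2\Phi(F)$, $R=\beta\sqrt{\ell\Gamma/L}$, and $\Delta_s=2^s\sqrt{L\Gamma/n}$ for $0\le s<\ell$.
2. If some $F_{R,\Delta_s}$ has gain larger than $\Gamma$, replace $F$ by it. Otherwise return $F$.

Each replacement at least doubles the gain, so Lemma 5 allows at most $1+3\log_2n$ rounds.

**Theorem 7.** *For every $x\in X$,*
$$\delta(x)\le338\,\ell\,(\kappa+Q)\,\Phi(F(x)).$$
*In particular, (4) holds.*

*Proof.* If $\Phi(F_{\rm gr})=0$, then $x$ is optimal by (2) and (8). Otherwise use the parameters of the last round and put $\Lambda=\ell\Gamma$. Lemma 5 gives $\phi_e\le\Gamma$ and $\sum_e\phi_e\le D\Lambda$. From the definitions, and from $D\le\min\{n,m\}$,
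$$R\sqrt{mD}=4Q\sqrt{\Lambda/L},\qquad\kappa n/\beta^2=Q/16,\qquad D\le Q.$$

(i) We modify $u$ so that it nearly increases along wide paths. Since $mD\le n^3$, we have $1/\beta\le n^{1/6}/4$. By (8) with $|d_e|=R$, the drop of $u$ along a wide arc is at most $\Gamma/R+2\sqrt{L\Gamma}\le3n^{1/6}\sqrt{L\Gamma}$. Thus $i\leadsto j$ implies
$$u_i-u_j\le3n^{5/3}\Delta_0\le6\Delta_{\ell-1}.$$

Let $S_s,H_s$ be given by Lemma 6 for $\Delta_s$. Define
$$H=\bigcup_sH_s,\qquad a_w=\max\big(\{3\Delta_0\}\cup\{6\Delta_s:w\in S_s\}\big).$$
Then
$$|H|\le48\sqrt{L\Lambda}/\beta,\qquad\|a\|^2\le9L\Gamma+144\ell L\Gamma\le169L\Lambda.$$

Let $\psi(\xi)=\int_0^\xi[\lambda\notin H]\,d\lambda$ and $\hat u_w=\psi(u_w)$. The function $\psi$ is nondecreasing, 1-Lipschitz, and constant on each interval of $H$. We claim that
$$i\leadsto j\quad\Longrightarrow\quad\hat u_i-\hat u_j\le a_i+a_j. \tag{10}$$
This is clear if $u_i-u_j<3\Delta_0$. Otherwise $u_i-u_j\in[3\Delta_s,6\Delta_s]$ for some $s$. Lemma 6 then gives either $\max\{a_i,a_j\}\ge6\Delta_s$ or $\hat u_i=\hat u_j$.

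(ii) We bound the gap. Let $x+d$ be a minimizer and $y=B^\top d$. Split $d=d^{\ge}+d^{<}$ according to whether $|d_e|\ge R$. We estimate $\langle u,y\rangle$ in three parts.

First, the entries of $u-\hat u$ lie in an interval of length $|H|$, and $y$ sums to zero. Hence
$$\langle u-\hat u,y\rangle\le\tfrac12|H|\,\|y\|_1\le\frac{24\sqrt n}{\beta}\sqrt{L\Lambda}\,\|y\|.$$

Second, $d^{\ge}$ is a nonnegative flow on wide arcs. Decompose it into cycles and paths, each path leading from a vertex of positive net outflow to one of negative net outflow. Applying (10) to each path, and using $\|d^<\|\le R\sqrt m$, gives
$$\langle\hat u,B^\top d^{\ge}\rangle\le\|a\|\,\|B^\top d^{\ge}\|\le\|a\|\big(\|y\|+R\sqrt{2mD}\big)\le13\sqrt{L\Lambda}\,\|y\|+74Q\Lambda.$$

Third, $(B\hat u)_e$ lies between $0$ and $(Bu)_e$. By (8) and Cauchy–Schwarz,
$$\langle\hat u,B^\top d^<\rangle\le D\Lambda+2R\sqrt m\,\sqrt{LD\Lambda}\le9Q\Lambda.$$

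By (2), $\delta(x)\le\langle u,y\rangle-\frac\mu2\|y\|^2$. Adding the three bounds and maximizing over $\|y\|$ yields
$$\delta(x)\le\frac\kappa2\Big(13+\frac{24\sqrt n}\beta\Big)^2\Lambda+83Q\Lambda\le(169\kappa+119Q)\Lambda.$$
Since $\Lambda=2\ell\,\Phi(F(x))$, the claim follows. ∎

We next show that using more forests, or choosing them differently, cannot gain more than a logarithm for bounded degree. A *forest metric* has the form $\|p\|_T^2=\sum_l\tau_l\|K^\top p_{F_l}\|^2$, where the forests $F_l$ partition $\mathcal E$ and $\tau_l>0$. This class contains the diagonal metrics, those of [2, 3], and $T_F$. We require the step size to satisfy
$$t\|p\|_T^2\ge\frac L2\|K^\top p\|^2+\frac L4\sum_l\|K^\top p_{F_l}\|^2\qquad\text{for all }p. \tag{11}$$

The standard condition $tT\succeq LKK^\top$ implies (11), because it forces $t\tau_l\ge L$. Our residual step also satisfies (11). Indeed, in the notation of Lemma 1, $\|y'+y''\|^2\le\frac32\|y'\|^2+3s^2$. The right-hand side of (11) is therefore at most $L(\|y'\|^2+\frac74s^2)$, while $\tau\ge3$. Note that the residual step alone achieves the rate in Theorem 3(i).

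**Theorem 8.** *For every $\kappa\ge1$ and integer $n_0\ge1$, there is an instance with $D\le3$, $4n_0\le n\le8n_0$ and separable quadratic $G$ with the following property. Start from $x^0=0$ and apply (1) with any sequence of forest metrics and step sizes satisfying (11). Allow arbitrary feasible circulations to be added between steps. Then $\delta_k\le\delta_0/8$ requires*
$$k\ge\tfrac1{128}\max\{\kappa,\ (\kappa n_0^2)^{1/3}\}.$$

*Proof.* Let $h=\lceil(n_0/\kappa)^{1/3}\rceil$ and $w=\lceil n_0/h\rceil$. A *ladder* consists of two paths on $w$ vertices, its rails, joined by $w$ rungs. Chain together a path $P_+$, then $h$ ladders, then a path $P_-$, where $P_\pm$ have $hw$ vertices each.

The connections are bridges $b_0,\dots,b_h$, oriented from $P_+$ to $P_-$ and attached at ends of paths. Each ladder is entered on one rail and left from the other. Rungs have weight $1$, and all other edges have weight $w$. Thus $n=4hw$ and $D\le3$.

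Let $G^*(\xi)=\frac12\sum_i\lambda_i(\xi_i+f_i)^2$. Take $(\lambda_i,f_i)=(\mu,\pm1/h)$ on $P_\pm$ and $(\lambda_i,f_i)=(L,0)$ on the ladders. Sending one unit through each rung gives a feasible flow with net outflow $f$. So $\min_XJ=0$ and $\delta_0=\mu w/h$.

Suppose $\delta_k\le\delta_0/8$. Then $\|f-B^\top x^k\|^2\le w/(4h)$. Summing this zero-sum vector over one side of a bridge gives
$$|x^k_{b_j}-w|\le\tfrac12\sqrt n\,\sqrt{w/(4h)}=w/2.$$
Circulations vanish on bridges, so the PG steps must have moved at least $w/2$ across each bridge.

For a step with increment $d$, put $\sigma^2=\sum_l\|B^\top d_{F_l}\|^2$. The optimality condition of (1), together with (2) and (11), shows that the step decreases $J$ by at least $L\sigma^2/4$. Summing over the first $k$ steps,
$$\sum\sigma\le2\sqrt{k\delta_0/L}=2\sqrt{kw/(\kappa h)}. \tag{12}$$
By (3), $|d_{b_0}|\le\sqrt{hw}\,\sigma$. Hence $w/2\le2w\sqrt{k/\kappa}$, that is, $k\ge\kappa/16$.

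Now let $F_l$ be the forest containing $b_{j-1}$. If $F_l$ connects the entry and exit of ladder $j$, delete one rung of the connecting path. Let $C$ be the remaining component of the entry within that ladder. The only edges of $F_l$ leaving $C$ are $b_{j-1}$ and the deleted rung, if any. The flow on a rung changes by at most $2$, so
$$|d_{b_{j-1}}|\le2+\Big|\sum_{i\in C}(B^\top d_{F_l})_i\Big|.$$

The ladders are disjoint and have $2wh$ vertices in total. Cauchy–Schwarz gives $\sum_{j=1}^h|d_{b_{j-1}}|\le2h+\sqrt{2wh}\,\sigma$. By (12),
$$hw/2\le2hk+2w\sqrt{2k/\kappa},$$
so $k\ge\min\{w/8,\ \kappa h^2/128\}$.

If $\kappa\le n_0$, both $2w$ and $\kappa h^2$ are at least $(\kappa n_0^2)^{1/3}$. If $\kappa>n_0$, the bound $k\ge\kappa/16$ already suffices. ∎

## 4 Implementation

We count arithmetic operations on real numbers, including roots.

### 4.1 Constructing the preconditioner

With dynamic trees [14], each insertion, push and deletion in Lemma 2 takes $O(\log n)$ amortized time. Each edge is inserted and deleted at most once. It remains to compute $M$ and $z$ without forming the transitive closure.

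Contract the strong components of the wide arcs, and process the vertices $i$ in order of decreasing $u_i$. Call $j$ *available* if it is unmatched and $u_j\le u_i-3\Delta$. The set of available vertices only shrinks.

Each component has at most one *current* outgoing arc. The current arcs form rooted trees, stored as dynamic trees. While $i$ is unmatched and its component is not marked dead, find the root $C$ of its tree and apply the first rule that fits:

1. If $C$ contains an available vertex $j$, add $(i,j)$ to $M$ and add one unit of flow along the tree path.
2. If $C$ has an arc to a component that is not dead, make that arc current.
3. Otherwise, mark $C$ dead and cut the current arcs entering it.

No available vertex is reachable from a dead component, so $M$ is maximal. Each arc is scanned, linked and cut at most once. Sorted vertex lists implement the test in rule 1.

Within each strong component, route the remaining imbalances through one vertex, using an in-tree and an out-tree. Then apply Lemma 2. Computing $F_{R,\Delta}$ thus takes $O((m+n)\log n)$ time.

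### 4.2 Backward solver

As in [2, 3], the forest update is obtained from the total variation problem
$$v=\arg\min_{v}\ \frac1{2t}\|v-u-tB^\top x_F\|^2+\sum_{e\in F}\omega_e|(Bv)_e|,$$
which message passing solves in $O(n\log n)$ time [1]. Leaf elimination recovers $d'$ from $B^\top d'=(u-v)/t$. Taking $t=L$ also gives $\Phi(F)$. The update $d''$ is a coordinatewise clipping.

### 4.3 Discussion on complexity

Finding $F(x)$ takes $O(\log n)$ rounds, each with $\ell$ candidates. One iteration therefore costs $O((m+n)\log^3n)$ operations, one gradient of $G^*$ and two values of $G^*$. By Theorem 3, for $q>0$ we have $\delta_k\le\varepsilon\delta_0$ as soon as
$$k>\min\Big\{\varphi\ln\frac1\varepsilon,\ \ N+\frac{\ln(1/\varepsilon)}{\ln(1/q)}\Big\}.$$
Neither term involves the weights or a complementarity margin.

## 5 Applications

### 5.1 Fused Lasso

For $G(u)=\frac12\|u-f\|^2$ we have $\kappa=1$ and $q=\eta$. On graphs of bounded degree, including grids of any fixed dimension, relative accuracy $\varepsilon$ takes $O(n^{2/3}\log n\,\log(1/\varepsilon))$ iterations. Theorem 8 shows that $\Omega(n^{2/3})$ iterations can be necessary.

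With $\eta=0$, Theorem 3(iii) gives an *exact* minimizer on every graph after $O(m(nmD)^{1/3}\log^2n)$ iterations, for arbitrary real weights and data.

### 5.2 Linear inverse problems

For $G(u)=\frac12\|Au-f\|^2$ with $A$ injective, $\kappa$ is the condition number of $A^\top A$. If $\kappa\ge\sqrt{nmD}$, then $Q\le\kappa$ and $\varphi=O(\kappa\log n)$. From the first iteration on, the guaranteed rate is then within a logarithmic factor of the worst-case rate of unconstrained gradient descent on $G^*$.

## 6 Discussion and conclusion

We have replaced the conditional local guarantee of [3] by a global one. A forest chosen from the residual graph ensures progress at every iterate. The forest of inactive edges supplies the local rate, and cycle cancelling removes the need for strict complementarity.

These results concern PG with the reconditioning rule given here. They do not cover the greedy heuristic of [3] or primal-dual iterations, and we have not tested the rule numerically. The lower bound does not cover momentum or step sizes violating (11). It remains open whether the logarithm in $\varphi$ can be removed, and how far the delay $N$ can be reduced.
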